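# Lower Bounds for Biased Quantized Consensus Over Static and Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much quantized consensus can be accelerated by drawing edges from a nonuniform distribution. For a connected graph on $n$ nodes, let $d_i(x)$ be the distance from $x$ to its $i$th nearest node, and let $\Lambda=\min_x\sum_i(d_i(x)/i)^2$. It is shown that the maximum expected time to the first nontrivial update is $\Omega(n^2\Lambda)$ under every edge distribution. An explicit distribution achieves $O(n^2\Lambda\log n)$, and two graphs with the same order of volume growth attain the two ends of this range. Next, for a fixed range of opinions and $2\le D\le n/\ln^3n$, the optimal expected convergence time on the worst graph of diameter at most $D$ is found to be $\Theta\big(n^2(1+D/\log(1+n/D))\big)$. Finally, the lower bounds are extended to time-varying distributions that are fixed in advance and give no edge a probability above $1/3$.

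## I. Introduction

Processors that share indivisible jobs and sensors that store finitely many bits must average their values while keeping them integral. In the quantized consensus algorithm of Kashyap, Başar and Srikant [1], a random edge is activated at each step, and one unit passes from its larger endpoint to its smaller one. Each activation costs communication, so it is natural to ask which edge distribution needs the fewest.

Several particular distributions have been analyzed. Suppose that the initial opinions have bounded range. When a random node contacts a random neighbor, Zhu and Martínez [3] gave a polynomial bound, which Shang et al. [4] improved to $O(n^3\log n)$ steps. Metropolis rates give $O(n^3\log^2n)$ steps even over time-varying networks [5]. For the uniform distribution on a graph with $m$ edges and diameter $D$, Etesami and Başar [2] obtained $O(nmD\log n)$, and they proposed general edge distributions as a subject for further study. For a related quantized gossip algorithm, Lavaei and Murray [6] bounded the convergence time of a given distribution through submatrices of its Laplacian, and proposed a convex program for choosing it. To our knowledge, these works leave open the order of the optimum on a general graph.

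In this paper we show that the optimum is governed by the growth of balls. We prove a lower bound for every graph and every distribution, and construct a distribution that matches it within a factor $O(\log n)$ for the first nontrivial update. For bounded range and $2\le D\le n/\ln^3n$, we also show that every graph of diameter at most $D$ admits a distribution with expected convergence time
$$O\left(n^2\left(1+\frac{D}{\log(1+n/D)}\right)\right),$$
and that on certain trees no distribution does better. For $\ln n\le D\le\sqrt n$, the bound of [2] for trees can therefore be improved through biasing by a factor of order $\log^2n$, and by no more. Our distribution is computed from the whole graph.

We use several earlier ideas. Our test functions are a two-walker version of the embeddings that bound the fastest mixing process [7]. They are built from the integral $\int r\,dr/\mathrm{vol}(r)$, which appears in the recurrence criterion for manifolds [9]. Weighting shortest paths to a root was used to speed up a single walker in [8]. Our passage from two walkers to many parallels the collision counting of [10] for independent coalescing walks.

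The rest of the paper proceeds as follows. Section II describes the model. Section III treats static networks, Section IV treats time-varying ones, and Section V concludes. Appendix I contains three deferred proofs, and Appendix II shows that the logarithmic gap is unavoidable.

**Notations.** Throughout, $\mathcal G=(V,\mathcal E)$ is a connected simple graph with $n\ge3$ nodes, and $N=\binom n2$. We write $d(x,y)$ for graph distance, $B(x,r)$ for the closed ball of real radius $r\geq 0$, and $b_x(r)=|B(x,r)|$. The distances from $x$ to all nodes, in increasing order, are $0=d_1(x)\le\dots\le d_n(x)$. Inner products and norms use counting measure, and $a_+=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## II. Biased Quantized Consensus

### A. Model

- Each node $i$ holds an integer opinion $x_i$.
- At each step, an edge is drawn from a distribution $w$ on $\mathcal E$, independently of the past.
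- If its endpoints have different opinions, the larger decreases by one and the smaller increases by one.

An update is *nontrivial* if the two opinions differ by at least 2. Every other update simply exchanges them. The *range* $\max_ix_i-\min_ix_i$ never increases, and the process has *converged* once the range is at most 1.

### B. Maximum expected convergence time

Let $\bar T(\mathcal G,w)$ be the maximum, over profiles that have not converged, of the expected time to the first nontrivial update. For an integer $K\ge2$, let $T_K(\mathcal G,w)$ be the maximum expected convergence time over profiles of range at most $K$. Their infima over $w$ are denoted by $\bar T^*(\mathcal G)$ and $T_K^*(\mathcal G)$. We will compare them with
$$\Lambda(\mathcal G)=\min_{x\in V}\sum_{i=1}^n\frac{d_i(x)^2}{i^2}\ \ge\ \frac14 .$$

### C. Random walk interpretation

As in [2], place two walkers on distinct nodes, and let each selected edge exchange the contents of its endpoints. The walkers *meet* when the edge joining them is selected. Until the first nontrivial update, a largest and a smallest opinion move as such walkers. For a profile with one 0, one 2 and all other opinions 1, their meeting is both the first nontrivial update and the moment of convergence. Hence $\bar T$ is the maximum expected meeting time, and $\bar T\le T_K$.

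On unordered pairs of distinct nodes, let $Q_e$ be the permutation matrix induced by exchanging the endpoints of $e$, with its diagonal entry at the pair $e$ replaced by 0. Then $Q_w=\sum_ew(e)Q_e$ is the transition matrix of the walkers, killed when they meet. It is symmetric and substochastic.

**Remark 1.** Theorem 3 of [2] states that, for uniform $w$, $\bar T$ is at least half the maximum hitting time $H$ of one walker. We cannot build on this inequality, because it fails for a clique on $n-1$ nodes with one pendant node.

Indeed, the mean return time to the pendant node is $n$, so $H\ge m(n-1)$. A walker at the pendant node leaves it, or meets the other walker, after $m$ expected steps. Two walkers in the clique meet or use the pendant edge within $m$ expected steps, and meeting comes first with probability at least $1/2$. Thus $\bar T\le4m$. This example does not contradict the upper bounds of [2].

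## III. Main Results for Static Networks

The argument has three stages. We first construct one function that certifies a lower bound for all distributions simultaneously. We then design a distribution that nearly attains this bound. Finally, we evaluate both bounds in terms of the diameter.

**Definition 1.** A *test function* is a symmetric function $f:V\times V\to\mathbb R$ that vanishes on the diagonal and satisfies
$$\sum_{y\in V}\big(f(u,y)-f(v,y)\big)^2\le1\qquad\text{for every }\{u,v\}\in\mathcal E.\tag{1}$$
We regard $f$ as a vector indexed by unordered pairs of distinct nodes.

**Lemma 1.** *For every test function $f$ and every $w$, we have $\langle f,(I-Q_w)f\rangle\le1$ and $\bar T(\mathcal G,w)\ge\|f\|^2$.*

*Proof.* For $e=\{u,v\}$,
$$\langle f,(I-Q_e)f\rangle=f(u,v)^2+\sum_{y\ne u,v}\big(f(u,y)-f(v,y)\big)^2\le1 .$$
Averaging over $e$ gives the first claim. If $\bar T$ is finite, it is the largest row sum of the nonnegative matrix $(I-Q_w)^{-1}$. It is therefore at least $1/\lambda_{\min}(I-Q_w)\ge\|f\|^2$. ∎

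The next lemma is the main step. It makes no regularity assumption, so balls may grow abruptly and at different rates around different nodes.

**Lemma 2.** *Every $\mathcal G$ has a test function with $\|f\|^2\ge cn^2\Lambda(\mathcal G)$.*

*Proof.* Let $\rho_z$ be the least integer with $b_z(\rho_z)>n/2$, and put
$$\Gamma=\min_{z\in V}\int_0^{\rho_z}\frac{r\,dr}{b_z(r)}>0 .$$

*Step 1: Construction.* Set $W_z(r)=\max\{b_z(r),r^2/\Gamma\}$ if $b_z(r)\le n/2$, and $W_z(r)=\infty$ otherwise. Inclusion of balls gives
$$W_{z'}(r')\le W_z(r)\qquad\text{whenever }d(z,z')+r'\le r.\tag{2}$$
Define
$$\Phi_z(s)=\int_s^\infty\frac{r\,dr}{W_z(r)},\qquad g(x,y)=\min\Big\{\frac\Gamma2,\ \max_{z\in V}\Phi_z\big(4d(x,z)+4d(y,z)\big)\Big\}.$$

We claim that $\Phi_z(0)\ge\Gamma/2$. This is clear if $W_z=b_z$ on $[0,\rho_z)$. Otherwise $W_z(a)=a^2/\Gamma$ for some $0<a<\rho_z$, and (2) gives $\Phi_z(0)\ge\int_0^a r\Gamma a^{-2}dr=\Gamma/2$. Consequently $g(x,x)=\Gamma/2$.

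If $d(x,y)\ge\rho_x$, then for every $z$ the ball $B(z,4d(x,z)+4d(y,z))$ contains $B(x,\rho_x)$, so $g(x,y)=0$. Each $x$ has at least $n/2$ such $y$. Hence $g$ vanishes on at least $n^2/4$ unordered pairs.

*Step 2: Variation across an edge.* Fix $\{u,v\}\in\mathcal E$, and consider the nodes $y$ with $\Delta_y:=g(u,y)-g(v,y)>0$, assuming there are any. Let $z_y$ attain the maximum in $g(u,y)$, and let $s=4d(u,z_y)+4d(y,z_y)$. Using the same $z_y$ in $g(v,y)$ gives
$$\Delta_y\le\int_s^{s+4}\mathbf 1\{\Phi_{z_y}(r)<\Gamma/2\}\,\frac{r\,dr}{W_{z_y}(r)} .$$
So there is $r_y>0$ such that, with $\omega_y=W_{z_y}(r_y)$,
$$\Delta_y\le\frac{4r_y}{\omega_y},\qquad\Phi_{z_y}(r_y)<\frac\Gamma2,\qquad\max\{d(u,z_y),d(u,y)\}\le\frac{r_y}4.\tag{3}$$
Let $(z_0,r_0)$ be a pair $(z_y,r_y)$ with smallest radius. For $k\ge0$, put $a_k=2^kr_0$ and $Y_k=\{y:a_k\le r_y<2a_k\}$. Let $\mu_k=\max_{y\in Y_k}r_y^2/\omega_y$, with $\mu_k=0$ if $Y_k$ is empty. The definition of $W$ gives $\mu_k\le\Gamma$.

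For $y,y'\in Y_k$ we have $d(z_y,y')\le r_y/4+a_k/2\le r_y$. Thus $|Y_k|\le\omega_y$ for every $y\in Y_k$, and
$$\sum_{y\in Y_k}\Delta_y^2\le16\mu_k\sum_{y\in Y_k}\frac1{\omega_y}\le16\mu_k .$$
Now let $k\ge2$, $y\in Y_k$ and $r\in[a_k/4,a_k/2]$. Since $d(z_0,z_y)\le r_y/2$ and $r\le r_y/2$, relation (2) gives $W_{z_0}(r)\le\omega_y$. Therefore
$$\int_{a_k/4}^{a_k/2}\frac{r\,dr}{W_{z_0}(r)}\ge\frac{3a_k^2}{32\,\omega_y}\ge\frac3{128}\,\frac{r_y^2}{\omega_y}.$$
These intervals have disjoint interiors and lie in $[r_0,\infty)$. By (3),
$$\sum_{k\ge2}\mu_k\le\frac{128}3\Phi_{z_0}(r_0)\le\frac{64}3\Gamma .$$
The positive differences thus have sum of squares at most $16(2+64/3)\Gamma<375\Gamma$. Exchanging $u$ and $v$ bounds the negative ones. Hence $(\Gamma/2-g)/\sqrt{750\Gamma}$ is a test function, and by Step 1 its squared norm is at least $n^2\Gamma/12000$.

*Step 3: Distant nodes.* Let $z$ attain the minimum defining $\Gamma$. Write $\rho=\rho_z$, $d_i=d_i(z)$ and $h(y)=(d(z,y)-\rho)_+$. Then $|h(x)-h(y)|/\sqrt n$ is a second test function. Since $h$ vanishes on more than half of the nodes, its squared norm is at least $\frac12\sum_yh(y)^2$.

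The identity $1/b_z(r)-1/n=\sum_{i:d_i>r}1/(i(i-1))$ gives
$$\sum_{i\ge2}\frac{\min\{d_i,\rho\}^2}{i(i-1)}=2\int_0^\rho r\Big(\frac1{b_z(r)}-\frac1n\Big)dr\le2\Gamma .$$
Also, $d_i=\min\{d_i,\rho\}+(d_i-\rho)_+$, and the last term vanishes for $i\le n/2$. It follows that
$$n^2\Lambda(\mathcal G)\le4n^2\Gamma+8\sum_yh(y)^2 .$$
One of the two test functions therefore has the required norm. ∎

Lemmas 1 and 2 together give the lower bound.

**Theorem 1.** *For every connected graph $\mathcal G$ and every edge distribution $w$,*
$$T_2(\mathcal G,w)\ge\bar T(\mathcal G,w)\ge cn^2\Lambda(\mathcal G).$$

We next show that this bound is nearly attained. Fix a root $o$, and list the nodes as $v_1=o,v_2,\dots,v_n$ with $d(o,v_i)=d_i:=d_i(o)$. Choose a shortest path $\gamma_i$ from $o$ to each $v_i$, and define
$$S=\sum_i\frac{d_i}{i^{3/2}},\qquad R=\sum_id_i^2,\qquad w_o(e)=\frac12\sum_{i:\,e\in\gamma_i}\Big(\frac{i^{-3/2}}S+\frac{d_i}R\Big).\tag{4}$$
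Since $\gamma_i$ has $d_i$ edges, $w_o$ is a probability distribution. Its first term promotes meetings near the root, and its second term mixes the network.

For the analysis we make each step idle with probability $1/2$, which doubles all expected times. We follow *marks*, which move as the walkers do but continue after meeting. Let $P_1,P_2,P_3$ be the resulting transition matrices on nodes, unordered pairs, and ordered triples of distinct nodes. Put $e_0=\{v_1,v_2\}$ and $t_0=\lceil32R\ln(2n^3)\rceil$.

**Lemma 3.** *Every entry of $P_3^{t_0}$ is within a factor 2 of the uniform probability. Moreover, for all $t\ge1$ and $x,y\in e_0$,*
$$\sum_{s=0}^{t-1}P_2^s(e_0,e_0)\le\frac tN+CS^2,\qquad\sum_{s=0}^{t-1}P_1^s(x,y)\le\frac tn+C\Big(S^2+\frac Rn\Big).$$

The proof is in Appendix I. We use these estimates to produce many meetings at once.

**Lemma 4.** *Place $k\ge1$ positive and $k$ negative marks on distinct nodes, and let $t=\lceil R+n^2S^2/k\rceil$. Let $U$ be any random set of marks containing a member of every opposite-sign pair that meets in the first $t_0+t$ steps. Then $\mathbb E|U|\ge ck$.*

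*Proof.* Call one of the last $t$ steps a *hit* if $e_0$ is selected while it carries marks of opposite signs. Let $Z$ count all hits, and let $Z_\alpha$ count those involving mark $\alpha$. Since $Z\le\sum_{\alpha\in U}Z_\alpha$, the Cauchy–Schwarz inequality gives
$$(\mathbb EZ)^2\le\mathbb E|U|\cdot\sum_\alpha\mathbb EZ_\alpha^2.\tag{5}$$
Both $Z$ and $Z_\alpha^2$ are sums of nonnegative terms, each involving at most three marks. By Lemma 3, their expectations change by at most a factor 2 if the marks are placed uniformly at time $t_0$. We compute them under that placement.

Let $p=w_o(e_0)/2$. Then $\mathbb EZ=ptk^2/N$. From (4), $p\ge2^{-3/2}/(4S)$ and $S\ge2^{-3/2}$, so
$$pkt/n^2\ge pS^2\ge1/32.\tag{6}$$

Condition on a hit of marks $\alpha,\beta$ at a given step. Given the selected edges and the trajectories of these two marks, every other mark is, at each time, uniform over the remaining $n-2$ nodes. Also $(k-1)/(n-2)\le k/n$, because $2k\le n$. By Lemma 3, the expected number of later hits involving $\alpha$ is at most
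$$p\Big(\frac tN+CS^2\Big)+\frac{2pk}n\Big(\frac tn+CS^2+\frac{CR}n\Big)\le\frac{Cpkt}{n^2}.$$
Here the first term counts hits with $\beta$, and the second counts hits with other marks. With (6), we obtain $\mathbb EZ_\alpha^2\le C(pkt/n^2)\,\mathbb EZ_\alpha$. Since $\sum_\alpha Z_\alpha=2Z$, this yields $\sum_\alpha\mathbb EZ_\alpha^2\le C(\mathbb EZ)^2/k$. Now apply (5). ∎

**Theorem 2.** *For every root $o$ and every $K\ge2$,*
$$\bar T(\mathcal G,w_o)\le C\big(n^2S^2+R\ln n\big),\qquad T_K(\mathcal G,w_o)\le CK\big(n^2S^2+R\ln^2n\big).$$

*Proof.* Fix $\theta=\lfloor(\min_ix_i+\max_ix_i)/2\rfloor$ at the start. Call a node *high* if its opinion exceeds $\theta$, and *low* if its opinion is below $\theta$. Let
$$Y=\min\Big\{\sum_i(x_i-\theta)_+,\ \sum_i(\theta-x_i)_+\Big\}.$$
An update between a high and a low node, called a *cancellation*, reduces both sums by one. Every other update preserves both.

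Suppose that $2^j\le Y<2^{j+1}$, and put $k_j=\lceil2^j/K\rceil$. There are at least $k_j$ high and $k_j$ low nodes. Put positive marks on $k_j$ high nodes and negative marks on $k_j$ low nodes. Then run a round of the length given in Lemma 4, which is at most $C(R\ln n+n^2S^2/k_j)$.

If a high node updates with a node that is not low, the latter is high afterwards. A positive mark therefore stays on high nodes until it takes part in a cancellation, and likewise a negative mark stays on low nodes. So the marks that take part in cancellations form a set $U$ as in Lemma 4. Each cancellation involves at most two marks, and the round reduces $Y$ by at least $ck_j$ in conditional expectation.

Repeat with fresh marks. The total decrease over rounds that begin with $2^j\le Y<2^{j+1}$ is less than $2^{j+1}$. The expected number of these rounds is thus at most $C2^j/k_j$. Since $Y\le nK$, the expected time until $Y=0$ is at most
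$$C\sum_{j\ge0:\ 2^j\le nK}\frac{2^j}{k_j}\Big(R\ln n+\frac{n^2S^2}{k_j}\Big)\le CK\big(R\ln^2n+n^2S^2\big).$$
Here we used $\sum_j2^j/k_j\le CK\ln n$ and $\sum_j2^j/k_j^2\le4K$.

When $Y=0$, the range is at most $\lceil K/2\rceil\le2K/3$. Iterating and summing a geometric series proves the bound on $T_K$. For the two-walker profile we have $Y=1$, so only $j=0$ occurs. This proves the bound on $\bar T$. ∎

**Theorem 3.** *For every connected graph $\mathcal G$ and every $K\ge2$, with $\Lambda=\Lambda(\mathcal G)$,*
$$cn^2\Lambda\le\bar T^*(\mathcal G)\le Cn^2\Lambda\ln n,\qquad cn^2\Lambda\le T_K^*(\mathcal G)\le CKn^2\Lambda\ln^2n .$$

*Proof.* Choose a root attaining $\Lambda$. Then $R\le n^2\Lambda$, and the Cauchy–Schwarz inequality gives $S^2\le\Lambda\sum_{i\le n}1/i$. Apply Theorems 1 and 2. ∎

To express these bounds through the diameter, fix an integer $2\le D<n$ and put
$$\kappa=\ln(1+n/D),\qquad L=\lceil D/\kappa\rceil .$$
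A graph of small diameter must branch. The next lemma, proved in Appendix I, finds one root that benefits from this branching at every scale above $L$.

**Lemma 5.** *If $\mathcal G$ has diameter at most $D$, some root satisfies $S^2\le CL$.*

**Theorem 4.** *Let $2\le D<n$.*

1. *There is a tree with $n$ nodes and diameter at most $D$ on which $\bar T(\mathcal G,w)\ge cn^2L$ for every $w$.*
2. *Every graph with $n$ nodes and diameter at most $D$ satisfies $T_K^*(\mathcal G)\le CK(n^2L+nD^2\ln^2n)$.*

*In particular, for fixed $K\ge2$ and $D\le n/\ln^3n$, the maxima of $\bar T^*$ and $T_K^*$ over these graphs are both $\Theta(n^2L)$.*

*Proof.* Part 2 follows from Theorem 2, Lemma 5 and $R\le nD^2$. If $D\le n/\ln^3n$, then $nD^2\ln^2n\le n^2D/\ln n\le Cn^2L$. By Theorem 1, it remains to find a tree with $\Lambda\ge cL$.

Put $\xi=D/(32\kappa)$ and $\ell=\lfloor\xi\rfloor$. If $\ell\le1$, then $L\le64$ and a star suffices. Otherwise, replace each edge of the infinite rooted binary tree by a path of length $\ell$, and keep the $n$ nodes nearest to the root. The depth is at most $\ell\lceil\log_2(n/\ell)\rceil$. Since $\kappa\ge\ln2$, we have $\xi<n/2$ and $\ln(2n/\xi)=\ln(64\kappa n/D)\le8\kappa$. The diameter is therefore at most
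$$2\ell\log_2(2n/\ell)\le2\xi\log_2(2n/\xi)\le\frac D{2\ln2}<D.$$
A ball of radius $r<\ell/2$ contains at most one node of degree three, so it has at most $3r+1$ nodes. Hence $d_i(x)\ge(i-1)/3$ for all $x$ and all $i\le\ell$. This gives $\Lambda\ge(\ell-1)/36\ge cL$. ∎

**Remark 2.** For fixed $K$, every graph of diameter $O(\log n)$ thus has $T_K^*=\Theta(n^2)$. Once its edges are suitably biased, such a graph is as fast as the complete graph, up to a constant factor.

## IV. Convergence Time over Time-Varying Networks

We now regard $\mathcal G$ as the graph of available links, and draw the edge at step $t$ independently from a distribution $w_t$ on $\mathcal E$.

**Assumption 1.** The sequence $w_1,w_2,\dots$ is fixed in advance, and $w_t(e)\le1/3$ for all $t$ and $e$.

This covers unbiased selection over any fixed sequence of subgraphs of $\mathcal G$ with at least three edges each, whether or not they are connected.

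**Remark 3.** Some restriction on the probabilities is necessary. A line graph has $n^2\Lambda=\Theta(n^3)$, but sweeping its edges repeatedly from left to right makes any two walkers meet within $n^2$ steps. Each sweep shifts both walkers to the left, until one starts at the left end and is carried to the other.

The eigenvalue argument of Lemma 1 does not apply to products of different matrices. Instead, we show that a test function loses its correlation slowly, in the spirit of Markov type inequalities [13]. This requires a bound on the smallest eigenvalue, proved in Appendix I.

**Lemma 6.** *If $w(e)\le1/3$ for all $e$, then $I+Q_w\succeq\frac1{15}I$.*

**Theorem 5.** *Under Assumption 1, some profile with opinions in $\{0,1,2\}$ needs at least $cn^2\Lambda(\mathcal G)$ expected steps for its first nontrivial update, and hence for convergence.*

*Proof.* Take $f$ from Lemma 2, and let $t=\lfloor\|f\|^2/60\rfloor$. Write $Q_s=Q_{w_s}$, $g_0=f$ and $g_s=Q_sg_{s-1}$. By Lemma 6,
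$$\|g_{s-1}\|^2-\|g_s\|^2=\langle g_{s-1},(I-Q_s)(I+Q_s)g_{s-1}\rangle\ge\tfrac1{15}\langle g_{s-1},(I-Q_s)g_{s-1}\rangle .$$
Thus $\sum_{s\le t}\langle g_{s-1},(I-Q_s)g_{s-1}\rangle\le15\|f\|^2$. Each $I-Q_s$ is positive semidefinite, so the Cauchy–Schwarz inequality and Lemma 1 give
$$\|f\|^2-\langle f,g_t\rangle=\sum_{s=1}^t\langle f,(I-Q_s)g_{s-1}\rangle\le\sqrt{15t}\,\|f\|\le\tfrac12\|f\|^2 .$$
The matrix $M=Q_1\cdots Q_t$ satisfies $g_t=M^Tf$, and hence $\|M\|_2\ge1/2$. Its column sums are at most one, and $\|M\|_2^2\le\|M\|_1\|M\|_\infty$. Some row sum is therefore at least $1/4$.

This row sum is the probability that walkers started from the corresponding pair have not met after $t$ steps. Their expected meeting time is at least $(t+1)/4\ge\|f\|^2/240$. ∎

By Theorem 3, time variation subject to Assumption 1 reduces $\bar T$ by at most a factor $O(\log n)$ below its best static value, on every graph. On the trees of Theorem 4, it still requires $\Omega(n^2L)$ steps.

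## V. Conclusion

We have shown that volume growth limits the speed of quantized consensus under every fixed edge distribution, and under every time-varying one satisfying Assumption 1. It determines the optimal time to the first nontrivial update within one logarithmic factor. For bounded range and $D\le n/\ln^3n$, it also gives the exact worst-case order of the optimal convergence time. We have not determined that order for larger diameters, nor the sharp dependence on the range. It would also be useful to know how well the distribution (4) can be imitated using only local information.

## Appendix I. Preliminary Results and Omitted Proofs

We use two standard facts.

First, the walk on permutations of $n$ objects that applies a uniformly chosen transposition has spectral gap $2/(n-1)$ [12]. Its projections onto nodes, pairs and triples have at least this gap.

Second, let $P$ be a symmetric, positive semidefinite, irreducible stochastic matrix on a finite set $\Omega$. Write $\mathcal D(F)=\langle F,(I-P)F\rangle$, and let $\bar F$ be the mean of $F$. Expansion in eigenvectors gives
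$$\sum_{s\ge0}\Big(P^s(a,a)-\frac1{|\Omega|}\Big)=\max_{F\text{ nonconstant}}\frac{(F(a)-\bar F)^2}{\mathcal D(F)},\tag{7}$$
where every summand is nonnegative. It also gives $2P^s(a,b)\le P^s(a,a)+P^s(b,b)$.

*Proof of Lemma 3.* We use the comparison method of [11]. The three matrices are symmetric, and the idle steps make them positive semidefinite. For $F$ on any of their state spaces, put $\delta_{xy}=\|F-F\circ(x\,y)\|$, where $(x\,y)$ is the transposition of $x$ and $y$. Then
$$\mathcal D(F)=\frac14\sum_ew_o(e)\delta_e^2 .$$
Let $\eta_i=\sum_{e\in\gamma_i}\delta_e$. The transposition of the ends of a simple path is a product of its edge transpositions, each used at most twice. Since $\gamma_i\cup\gamma_j$ contains a path from $v_i$ to $v_j$, the triangle inequality gives
$$\delta_{v_iv_j}\le2(\eta_i+\eta_j).\tag{8}$$
The Cauchy–Schwarz inequality and (4) give
$$\sum_i\eta_i^2\le\sum_id_i\sum_{e\in\gamma_i}\delta_e^2\le8R\,\mathcal D(F),\tag{9}$$
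$$\Big(\sum_ii^{-3/2}\eta_i\Big)^2\le S\sum_ii^{-3/2}\sum_{e\in\gamma_i}\delta_e^2\le8S^2\,\mathcal D(F).\tag{10}$$

By the gap of random transpositions, (8) and (9),
$$2n\|F-\bar F\|^2\le\sum_{i<j}\delta_{v_iv_j}^2\le8n\sum_i\eta_i^2\le64nR\,\mathcal D(F).$$
All three chains therefore have gap at least $1/(32R)$. Each entry of $P_3^{t_0}$ differs from the uniform probability by at most $e^{-t_0/(32R)}\le1/(2n^3)$, which proves the first claim.

For $F$ on unordered pairs, let $A_j$ be its average over pairs contained in $\{v_1,\dots,v_j\}$. Then $A_2=F(e_0)$ and $A_n=\bar F$. For $j\ge3$,
$$A_j-A_{j-1}=\frac2{j(j-1)(j-2)}\sum_{i<j}\ \sum_{h<j,\ h\ne i}\big(F(v_j,v_h)-F(v_i,v_h)\big).$$
The inner sum has absolute value at most $\sqrt{j-2}\,\delta_{v_iv_j}$. By (8),
$$|F(e_0)-\bar F|\le C\sum_{j\ge3}j^{-5/2}\sum_{i<j}(\eta_i+\eta_j)\le C\sum_ii^{-3/2}\eta_i .$$
Relations (10) and (7) now give the bound on $P_2$.

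Finally, for $F$ on nodes and $j\in\{1,2\}$, we have
$$(F(v_j)-\bar F)^2\le\frac1{2n}\sum_{i\ne j}\delta_{v_iv_j}^2\le4\eta_j^2+\frac4n\sum_i\eta_i^2\le C\Big(S^2+\frac Rn\Big)\mathcal D(F),$$
where (10) bounds $\eta_j^2$. Relation (7) and the inequality following it give the bound on $P_1$. ∎

*Proof of Lemma 5.* For any root $o$,
$$S=\sum_{r=0}^{D-1}\ \sum_{b_o(r)<i\le n}i^{-3/2}\le2\sum_{r=0}^{D-1}b_o(r)^{-1/2}.\tag{11}$$
Since $b_o(r)\ge r+1$ in this sum, any root works if $L\ge D$. Otherwise, let $J\ge1$ be least with $2^JL\ge D$. Then $2^J<2D/L\le2\kappa$.

We claim that for every node $x$ and integer $a\ge1$, some $z\in B(x,a)$ satisfies
$$1+\frac{b_x(2a+L)}L\le\Big(1+\frac{b_z(a+L)}L\Big)^2.\tag{12}$$
Let $M=\max_{z\in B(x,a)}b_z(a+L)$. In a breadth-first tree from $x$, consider the nodes of depth $a$ that have a descendant of depth $a+L$. Their descending paths are disjoint and lie in $B(x,a+L)$, so there are at most $M/L$ such nodes. Their balls of radius $a+L$ cover $B(x,2a+L)\setminus B(x,a+L)$. Hence $b_x(2a+L)\le M+M^2/L$, which implies (12).

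Start from any node $x_J$, and apply (12) with $a=2^jL$ for $j=J-1,\dots,0$. This produces nodes $x_j\in B(x_{j+1},2^jL)$ with
$$1+\frac{b_{x_j}(2^jL+L)}L\ge\Big(1+\frac nL\Big)^{2^{j-J}}\ge\exp(2^{j-1}).$$
Take $o=x_0$. As $d(o,x_j)\le(2^j-1)L$, we obtain $b_o(2^{j+1}L)\ge L(\exp(2^{j-1})-1)$ for $0\le j\le J$. Splitting (11) at the radii $2^{j+1}L$ gives
$$S\le4\sqrt{2L}+2\sqrt L\sum_{j\ge0}\frac{2^{j+1}}{\sqrt{\exp(2^{j-1})-1}}\le C\sqrt L .\qquad∎$$

*Proof of Lemma 6.* The extreme points of $\{w:0\le w\le1/3,\ \sum_ew(e)=1\}$ are the uniform distributions on three edges. It therefore suffices to treat three distinct edges $e_1,e_2,e_3$.

Call a pair of nodes *good* if it is equal to, or disjoint from, one of these edges, and *bad* otherwise. For a function $g$ on pairs, let $A=\sum_{s\text{ good}}g(s)^2$. Let $B$ be the sum of $(g(s)+g(s'))^2$ over all $i$ and all two-element sets $\{s,s'\}$ of pairs exchanged by $e_i$. Then
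$$\sum_{i=1}^3\langle g,(I+Q_{e_i})g\rangle\ge A+B .$$

A bad pair $s=\{x,y\}$ shares exactly one node with each edge. So we may assume that two of the edges are $\{x,a\}$ and $\{x,b\}$, with $a,b\ne y$. The first exchanges $s$ with $s'=\{a,y\}$, which is good because it avoids the second. A good pair is moved by at most two of the edges, so it serves as $s'$ for at most two bad pairs.

Summing $g(s)^2\le2(g(s)+g(s'))^2+2g(s')^2$ over bad pairs gives
$$\|g\|^2\le5A+2B\le15\langle g,(I+Q_w)g\rangle .\qquad∎$$

## Appendix II. Tight Bounds for Two Static Networks

The two families below both have $\max_xb_x(r)=\Theta(\min\{r^2,n\})$ for $r\ge1$, and $\Lambda=\Theta(\log n)$. They attain opposite ends of the bound on $\bar T^*$ in Theorem 3. Thus neither side of that bound can be improved in general.

**Corollary 1.** *The square two-dimensional torus has $\bar T^*=\Theta(n^2\log n)$.*

*Proof.* Here $d_i(x)=\Theta(\sqrt i)$ for $i\ge2$, so Theorem 1 gives the lower bound. On a regular graph, the selection rule of [4] is uniform, and Lemma 4 of [4] bounds the meeting time by four times the maximum hitting time of one walker. That walker moves with probability $2/n$ per step, and simple random walk on the torus has maximum hitting time $O(n\log n)$ [14]. ∎

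For the second family, let $\mathcal T_h$ be the rooted tree of height $h$ in which a node of depth less than $h$ has two children if its depth is one of $1,2,4,\dots$, and one child otherwise. Write $|x|$ for the depth of $x$.

Level $r\ge1$ has between $r$ and $2r$ nodes. Hence $n=\Theta(h^2)$, and the root has $d_i=\Theta(\sqrt i)$ for $i\ge2$. For an integer $r\ge1$ with $|x|\ge2r$, the depths from $|x|-r$ to $|x|+r$ include at most two powers of two. Therefore
$$b_x(r)\le4(2r+1)\qquad\text{if }|x|\ge2r.\tag{13}$$
If $|x|<2r$, then $B(x,r)$ lies within depth $3r$ and has $O(r^2)$ nodes. These estimates give the stated volume growth and $\Lambda=\Theta(\log n)$.

**Corollary 2.** *As $h\to\infty$, $\bar T^*(\mathcal T_h)=\Theta(n^2\log^2n)$.*

*Proof.* At the root, $S=O(\log n)$ and $R=O(n^2)$, so Theorem 2 gives the upper bound.

For the lower bound, let $q=\lceil\ln n\rceil$ and $f=\min\{f_1,f_2\}$, where
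$$f_1(x,y)=\ln\frac{\max\{|x|,|y|,4q^2\}}{4q^2},\qquad f_2(x,y)=\frac{\min\{d(x,y),q^2\}}q .$$
This function is symmetric and vanishes on the diagonal. Consider an edge from a node $u$ of depth $r$ to its child $v$.

Across this edge, $f_1(\cdot,y)$ changes only if $r\ge4q^2$ and $|y|\le r$. There are $O(r^2)$ such nodes, and each change is at most $1/r$.

The function $f_2(\cdot,y)$ changes only if $y\in B(u,q^2)$, and then by at most $1/q$. If $r\ge2q^2$, there are $O(q^2)$ such nodes by (13). If $r<2q^2$, then $u$, $v$ and all these nodes have depth at most $3q^2$, so $f(u,y)=f(v,y)=0$ for them.

In every case the sum in (1) is $O(1)$, so a constant multiple of $f$ is a test function. For large $h$, a constant fraction of the pairs satisfy $|x|\ge h/2$ and $d(x,y)\ge q^2$, and on these pairs $f\ge c\ln n$. Lemma 1 completes the proof. ∎
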